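# Optimism Cannot Beat the Mas-Number in Reinforcement Learning with Feedback Graphs

Claude

*Autonomous unpublished manuscript*

## Abstract

Dann, Mansour, Mohri, Sekhari and Sridharan showed that optimistic value iteration with side observations has regret $\tilde O(H\sqrt{MT})$ up to lower-order terms, where $M$ is the size of the maximum acyclic subgraph of the feedback graph. Their lower bound involves only the independence number $\alpha$, which can be far smaller. We show that the upper bound is tight for their algorithm even when $\alpha=1$. For every $M$, every horizon $H$ above a polylogarithmic threshold and polynomially large $T$, we construct an MDP on which the regret is $\Omega(H\sqrt{MT})$. The MDP has one initial state, all observations are unbiased and mutually independent, and ties may be broken arbitrarily. On the same MDP, withholding the side observations of a single state-action pair reduces the regret by a factor of $\tilde\Omega(M)$.

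## 1 Introduction

Sensors and domain knowledge often tell an agent about transitions that it did not execute. The simplest way to use such side observations is to add them to the data of an existing algorithm. Dann et al. [6] analyzed this approach for optimistic model-based reinforcement learning (RL), with a directed *feedback graph* specifying which state-action pairs reveal which others. In their regret bound, the mas-number $M$ of the graph replaces the number of state-action pairs.

Their lower bound depends on the independence number $\alpha$. The two quantities agree on symmetric graphs, but under one-sided feedback $\alpha$ can be $1$ while $M$ is arbitrarily large. In bandits, regret $\tilde O(\sqrt{\alpha T})$ is achievable on directed graphs [1, 4]. The known $\sqrt{MT}$ lower bound needs an adversary who presents initial states in an unfavorable order [14]. This leaves the following question.

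> *When the initial state is fixed, is the mas-number a real cost of optimism, or could a better analysis replace it by the independence number?*

We prove that the cost is real (Section 4). The optimistic planner responds to transitions of very small probability, and we use this to control which side observations it collects. As a result, the agent arranges its own confidence bounds in the least informative order. The same example shows that correct additional data can increase regret by a polynomial factor (Section 5). Table 1 summarizes the results.

| Algorithm | Setting | Regret |
|---|---|---|
| Optimistic [6] | any graph | $\tilde O(H\sqrt{MT}+M\hat SH^2)$ |
| Any [6] | worst case | $\Omega(H\sqrt{\alpha T})$ |
| Any [14] | $H=1$, adversarial initial states | $\Omega(\sqrt{MT})$ |
| Optimistic, **Theorem 1** | $\alpha=1$, one initial state, independent observations | $\Omega(H\sqrt{MT})$ |
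| Optimistic, **Theorem 4** | same MDP, edges into one vertex deleted | $\tilde O(H\sqrt{T/M})$ |

*Table 1: Known and new bounds. Here $\hat S$ bounds the number of successors of a pair.*

## 2 Background and Notation

**Episodic Tabular MDPs:** We use the model of [6]. The set $\mathcal X$ of state-action pairs is finite, and the available actions may depend on the state. Transitions are time-homogeneous, rewards lie in $[0,1]$, and episodes have $H$ steps. Every episode starts in the same state $s_1$. If $\pi_k$ is the policy of episode $k$, the regret is
$$R(T)=\sum_{k=1}^T\big(V_1^\star(s_1)-V_1^{\pi_k}(s_1)\big).$$

**Feedback Graphs:** Let $G$ be a directed graph on $\mathcal X$. On executing $x$, the agent observes its own transition and one sample of the reward and next state for each out-neighbor of $x$. In our example all these samples are independent. We may therefore draw an i.i.d. sequence for each pair in advance, and let the $n$-th observation of the pair be the $n$-th entry.

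**Graph Properties:** The *mas-number* is the largest size of a vertex set that induces no directed cycle. The *independence number* is the largest size of a vertex set that induces no edge. Self-loops are ignored.

## 3 Optimistic RL with Feedback Graphs

Before each episode, the algorithm computes from all observations the count $n(x)$, the empirical mean $\hat r(x)$ and standard deviation $\hat\sigma(x)$ of the reward, and the empirical transition law $\hat P(x)$. For a failure tolerance $\delta\in(0,1]$, let $\phi(0)=1$ and
$$\phi(n)=1\wedge\sqrt{\frac{0.52}{n}\Big(1.4\ln\ln(e\vee 2n)+\ln\frac{5.2}{\delta'}\Big)},\qquad \delta'=\frac{\delta}{|\mathcal X|(4\hat S+5H+7)}.$$
Starting from $\tilde V_{H+1}=\underline V_{H+1}=0$, it computes for each pair
$$\psi_h=c_1\big(\hat\sigma+\mathrm{sd}_{\hat P}(\tilde V_{h+1})\big)\phi(n)+c_2\hat SH(H-h)\phi(n)^2+\frac{c_3}{H}\hat P(\tilde V_{h+1}-\underline V_{h+1}),\tag{1}$$
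$$\tilde Q_h=\hat r+\hat P\tilde V_{h+1}+\psi_h,\qquad \underline Q_h=\hat r+\hat P\underline V_{h+1}-\psi_h,$$
and clips both values to $[0,H-h+1]$. The policy is greedy for $\tilde Q_h$. The values $\tilde V_h$ and $\underline V_h$ are those of the greedy action.

We call this algorithm OVI, and allow any constants $c_1\ge4$, $c_2>0$ and $c_3\ge0$. The choice $(4,53,1)$ is Algorithm 1 of [6], with the numerical values given in its Algorithm 4. Theorem 1 of [6] bounds its regret by $\tilde O(H\sqrt{MT}+M\hat SH^2)$ with probability $1-\delta$.

## 4 A Mas-Number Lower Bound for Model-Based RL

**Theorem 1 (Regret lower bound).** *There is a constant $C=C(c_1,c_2,c_3)$ with the following property. Let $\delta\in(0,1]$ and let the integers $M\ge5$, $H$ and $T$ satisfy*
$$T\ge (MH)^C,\qquad H\ge CL^2,\qquad\text{where } L=\ln\frac{MH\ln T}{\delta}.$$
*Then there are an MDP and a feedback graph $G$ such that:*

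- *the MDP has $O(MH^2)$ pairs, one initial state, deterministic rewards and at most two successors per pair;*
- *$G$ has independence number $1$ and mas-number at most $M$;*
- *with independent observations, any tie-breaking and any $2\le\hat S\le|\mathcal X|$, OVI has, with probability at least $9/10$,*
$$R(T)\ge \frac{H\sqrt{MT}}{1200}.$$

The bound of [6] is therefore tight up to logarithmic factors on graphs with $\alpha=1$. Larger lower-order terms do not help. Taking $H$ polylogarithmic in $M$ and $T$ a large power of $M$ shows that OVI satisfies no bound of the form
$$\tilde O\big(M^{a}\,\mathrm{poly}(\alpha,H)\sqrt T+\mathrm{poly}(|\mathcal X|,H)\big)\qquad\text{with }a<1/2 .$$

We first describe the idea informally. Take an ordered list of teams of fair coins, where flipping a coin reveals its own team and all earlier ones. We want the agent to try the teams in order and to stay with each for a long time.

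If all coins of a team have the same confidence bound, their maximum is likely to rise once they are flipped, and the agent stays. Independent samples do not produce such ties, or the right order, by themselves. We therefore send the agent through *switches*, at which it observes a coin only while the coin's confidence bound exceeds a target. This preparation also takes time. However, an episode contains many switches, so the time spent on one team suffices to prepare two later teams.

### 4.1 The Hard MDP

Let $p$ be the largest integer with $2^p+p+2\le M$, so that $2^p\ge M/4$. Set
$$\Delta=\sqrt{\frac{2^p}{800\,T}},\qquad \Delta_r=2^{10(p-r)}\Delta\quad(0\le r\le p+1),\qquad q=T^{-0.7},$$
$$b=\lceil10^4L\rceil,\qquad \ell=\lfloor H/4\rfloor-1,\qquad w=\Big\lfloor\frac{\ell}{2b+2^{15}}\Big\rfloor .$$
Every reward outside the absorbing states equals $1/2$. We identify a single-action state with its pair.

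**Exits:** There are two kinds of single-action *exit* states.

- A *coin* moves with equal probability to an absorbing state with reward $1$ or to one with reward $0$.
- The *reference* $\theta$ moves to an absorbing state with reward $(1+\theta)/2$.

Each exit has a *delay path*, a deterministic chain of $\ell$ single-action states leading to it.

**Groups:** One special coin is called $z$. The other coins form groups $1,\dots,m$, where $m=2^p+p$. The groups are numbered in the following order, and group $j$ has a *floor* $\lambda_j$.

- Stage $0$ is a single coin, the *starter*, with floor $\Delta_0$.
- Stage $r=1,\dots,p$ begins with a single coin, its *spacer*, with floor $2\Delta_r$. It continues with $2^{r-1}$ *teams* of $b$ coins each. The $i$-th of these has floor $(2-i2^{1-r})\Delta_r$.

The floors decrease, and those of stage $r$ lie in $[\Delta_r,2\Delta_r]$. If group $j$ is a team, its *target* is $\theta_j=\lambda_{j-1}$.

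Every team has one *parent*. The starter is the parent of the team of stage $1$, and each team of stage $r<p$ is the parent of two teams of stage $r+1$.

**Switches:** A switch $(x,\theta,Y)$, for a coin $x$ and a set of coins $Y$, is a state with two actions, *on* and *off*. With probability $1-q$, either action leads to the next state of the chain containing the switch. With probability $q$ a *leak* occurs: *on* then enters the delay path of $x$, and *off* enters the delay path of the reference $\theta$. The action *on* will reveal $Y$. We use two kinds of switch.

- A *gauge of level $r$* is $(z,\Delta_r/8,Y)$, where $Y$ contains $z$ and all other coins outside stages $r-1$ and $r$.
- A *tuner* for a coin $x$ of team $j$ is $(x,\theta_j,\{x\})$.

**Corridors:** Each coin of stage $r$ also has a *corridor*, a chain of $\ell$ states leading to it. The corridor contains, in this order:

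1. $2^{14}w$ gauges of level $0$;
2. $w$ gauges of level $r+1$;
3. $w$ tuners for each coin in each child of its group;
4. single-action states that fill the remaining length.

At $s_1$, the agent either *chooses* a coin other than $z$ and enters its corridor, or takes the *safe action* and enters the delay path of the reference $\Delta/2$.

**Feedback Graph:** There are three kinds of edges.

1. Every pair points to every pair that is not a coin.
2. A coin of group $j$ points to all coins of groups $1,\dots,j$, and $z$ points to all coins.
3. The action *on* of a switch $(x,\theta,Y)$ points to $Y$.

Any two vertices are joined by an edge, so $\alpha=1$. The groups, the set $\{z\}$ and the set of remaining pairs are $m+2$ bidirected cliques. An acyclic set meets each at most once, so the mas-number is at most $m+2\le M$. The number of pairs is $O(MbH)=O(MH^2)$.

Every episode reaches an exit by step $2\ell+2\le H/2$. The safe action thus has value between $H/2+H\Delta/8$ and $H/2+H\Delta/4$. A policy that chooses a coin has value between $H/2$ and $H/2+qH^2$. For large $C$, the safe action is therefore optimal, and
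$$\text{each episode in which a coin is chosen has regret in }[H\Delta/10,\ H\Delta/4].\tag{2}$$

### 4.2 Analysis

The notation $O^*$ and $\Theta^*$ hides a fixed power of $MH$ that does not depend on $C$. We take $C$ so large that these hidden factors are at most $T^{0.001}$. Set
$$N=\lceil T^{0.98}\rceil,\qquad \epsilon=T^{-0.6},\qquad \eta=T^{-0.55},\qquad \tau_r=\frac1{200\Delta_r^2}.$$
Encode the outcomes of a coin $x$ as $\pm1$, with $+1$ for the rewarding state, and let $\bar\xi_x(n)$ be the mean of the first $n$. The *index* of $x$ at count $n$ is
$$U_x(n)=\bar\xi_x(n)+f(n),\qquad f(n)=c_1g\,\phi(n),\qquad g=(1+2c_3/H)^{\ell+1}.$$
The reference $\theta$ has index $\theta$, and an action at $s_1$ has the index of its exit. Counts and indices in an episode always refer to its start.

Appendix A defines an event $E$ of probability at least $9/10$. The next two lemmas are proved in Appendices B and C.

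**Lemma 2 (Decisions of the planner).** *On $E$, there is an episode $k_{\rm w}=O^*(T^{0.98})$ such that in every episode $k\in[k_{\rm w},T]$ all coins other than $z$ have count at least $N$, and:*

1. *the action taken at $s_1$ has index within $\epsilon$ of the largest;*
2. *a switch $(x,\theta,Y)$ is on if $n(x)<N$ or the index of $x$ exceeds $\theta+\epsilon$;*
3. *it is off if $n(x)\ge N$ and the index of $x$ is at most $\theta-\epsilon$.*

Appendix C defines an episode $k_0\in[k_{\rm w},T/2]$ at which a start-up phase ends. For $j\ge1$, let $k_j$ be the first episode in $[k_0,T]$ in which all coins of groups $1,\dots,j$ have index at most $\lambda_j+2\eta$. If there is none, let $k_j=T+1$. Then $k_0\le k_1\le\dots\le k_m$.

**Lemma 3 (Groups are explored in order).** *On $E$, every group $j$, of stage $r$, satisfies the following.*

1. *In each episode of $[k_0,k_j)$, OVI chooses a coin from groups $1,\dots,j$.*
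2. *If $k_j\le T$, it chooses a coin of group $j$ in at least $\tau_r$ leak-free episodes of $[k_{j-1},k_j)$.*

**Proof of Theorem 1.** Suppose that $E$ holds. If $k_m\le T$, the teams of stage $p$ would use at least $2^{p-1}\tau_p=2T$ episodes, which is impossible. Hence $k_m=T+1$, and OVI chooses a coin in every episode of $[k_0,T]$. By (2),
$$R(T)\ge\frac T2\cdot\frac{H\Delta}{10}\ge\frac{H\sqrt{MT}}{20\sqrt{3200}}\ge\frac{H\sqrt{MT}}{1200}.\qquad\blacksquare$$

## 5 Example Application: Harmful Side Observations

Adding edges cannot increase the mas-number, so it cannot worsen the guarantee of [6]. It can greatly worsen the actual regret. Let $G^-$ be $G$ with all edges into $z$ deleted.

**Theorem 4.** *On the MDP of Theorem 1 with feedback graph $G^-$, OVI has regret $O(LH\sqrt{T/M})$ with probability at least $9/10$.*

Unbiased, independent samples of one pair therefore multiply the regret by $\Omega(M/L)$.

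**Proof.** Appendices A and B do not use the edges into $z$, so $\mathbb P(E)\ge9/10$ and Lemma 2 still holds. The coin $z$ is now observed only after a leak. On $E$ there are fewer than $N$ leaks, so all gauges are on from episode $k_{\rm w}$ onward.

Consider a leak-free episode $k\ge k_{\rm w}$ in which a coin is chosen. The gauges of level $0$ reveal every coin except the starter, and the chosen coin reveals the starter. By (3) in Appendix A, after $O(L/\Delta^2)$ such episodes all coins other than $z$ have index at most $\Delta/4$. From then on OVI takes the safe action.

Both $k_{\rm w}$ and the number of leaks are below $1/\Delta^2$. By (2), the regret is $O(LH/\Delta)=O(LH\sqrt{T/M})$. $\blacksquare$

## 6 Related Work

Feedback graphs were introduced by Mannor and Shamir [10]. For bandits with directed graphs, Alon et al. [1] and Cohen et al. [4] obtained regret in terms of $\alpha$, using randomized or elimination algorithms. UCB with side observations is due to Caron et al. [3]. Lykouris et al. [9] analyzed it on undirected graphs, and their argument gives the mas-number on directed ones. Both [6] and [14] note that this is the best known guarantee for UCB.

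The closest lower bound is that of Wen, Han and Zhou [14] for contextual bandits. It gives $\Omega(\sqrt{MT})$ for every algorithm when $T\ge M^3$ and an adversary orders $M$ contexts. We share with them the idea of traversing an acyclic set so that earlier exploration reveals nothing about later vertices. In our setting no adversary controls the order, and the main work is to make the agent create it.

Other known weaknesses of optimism concern instance-dependent regret, in linear bandits [8] and in tabular MDPs [13]. Marinov et al. [11] study instance-dependent optimality for undirected feedback graphs. Theorem 1 concerns the leading worst-case term.

Two familiar probabilistic effects underlie our construction. Adaptive sampling distorts the law of sample means [12], and the maximum of many random walks stays positive for a long time [2].

## 7 Conclusion

The mas-number in the regret bound of [6] reflects the true worst-case behavior of optimistic value iteration, even with $\alpha=1$, a fixed initial state and independent observations. A guarantee in terms of $\alpha$ requires a different algorithm.

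Our result concerns the family (1) on particular graphs, and is not a lower bound for all algorithms. The constant $C$ is large and we have not optimized it. The proof needs a polylogarithmic horizon to hold its switches, and we do not know whether a constant horizon suffices with independent observations.

## Appendix A: High-Probability Arguments

Let $\rho=T^{-0.13}$ and $\Lambda=\lceil10HT^{0.3}\rceil$, and let $D$ be a power of two in $[T^{0.86},2T^{0.86}]$. For a coin $x$ of team $j$, define the almost surely finite stopping time
$$\sigma_x=\min\{n\ge N: U_x(n)\le\theta_j+\epsilon\}.$$
Let $Z_x(d)$ be the sum of the $d$ outcomes of $x$ that follow the first $\sigma_x$. The processes $Z_x$ are independent simple random walks.

The event $E$ is the intersection of the following five events.

- **(E1)** $|\bar\xi_x(n)|\le2\phi(n)$ for all coins $x$ and all $n\ge1$.
- **(E2)** For each switch action and each count in $[N,HT]$, the empirical leak frequency lies in $[(1-\rho)q,(1+\rho)q]$.
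- **(E3)** At most $\Lambda$ of the first $T$ episodes contain a leak.
- **(E4)** Each team coin has $\min_{d\le D/2}Z_x(d)\le-T^{0.42}$ and $\max_{d\le2D}|Z_x(d)|\le T^{0.44}$.
- **(E5)** For each team, of stage $r$, and each power of two $t\in[D,2\tau_r]$, some coin $x$ of the team has $Z_x(d)\ge\sqrt t$ for all $d\in[t,3t]$.

**Lemma 5.** $\mathbb P(E)\ge9/10$.

**Proof.** We use the time-uniform Hoeffding bound of [7], in the form used in [5] and [6]. It states that for i.i.d. variables in $[0,1]$, with probability at least $1-2\delta'$, the sample mean is within $\phi(n)$ of the true mean for all $n$. Hence (E1) fails with probability at most $2|\mathcal X|\delta'\le1/H$.

By Chernoff's bound, (E2) fails with probability at most $2|\mathcal X|HT\exp(-T^{0.02}/3)$.

The expected number of leaks is at most $\ell qT\le\Lambda/40$, so (E3) fails with probability at most $1/40$.

For one coin, the first part of (E4) fails with probability $O(T^{0.42}/\sqrt D)$ by the reflection principle. The second fails with probability $O(D/T^{0.88})$ by Kolmogorov's inequality. The total over all coins is $O^*(T^{-0.01})$.

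For (E5), the central limit theorem gives $\mathbb P(Z_x(t)\ge3\sqrt t)\ge10^{-3}$ for large $t$. By Kolmogorov's inequality, with probability at least $1/2$ the next $2t$ steps stay within $2\sqrt t$ of $Z_x(t)$. Thus all $b$ coins fail with probability at most $(1-1/2000)^b\le e^{-5L}$. There are $O(M\ln T)$ choices of team and $t$.

For large $C$, these probabilities sum to less than $1/10$. $\blacksquare$

**Counts and indices.** From now on we assume $E$. The function $f$ is nonincreasing, and $nf(n)$ is nondecreasing. For $n\ge N$ we have $f(n)\le 1$, so one observation changes an index by at most $3/N$.

Let $\beta=\sqrt N f(N)$, so that $1\le\beta^2=O(L)$. For $n\in[N,HT]$ we have $\beta\le\sqrt n f(n)\le1.1\beta$. Since (E1) gives $|\bar\xi_x|\le f/2$, in this range
$$\frac{\beta}{2\sqrt n}\le U_x(n)\le\frac{2\beta}{\sqrt n}.\tag{3}$$
Define $\nu_r=(2\beta/\Delta_r)^2$. In the same range,
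$$n\ge\nu_r\ \Rightarrow\ U_x(n)\le\Delta_r,\qquad\quad n\le\nu_r/256\ \Rightarrow\ U_x(n)\ge4\Delta_r.\tag{4}$$
The condition $H\ge CL^2$ ensures $w\ge2^{32}\beta^2$. Hence $\lceil\nu_p\rceil\le HT$ and
$$\nu_{r+1}=2^{20}\nu_r,\qquad w\tau_r\ge5\nu_{r+1},\qquad \tau_r\le\nu_r/800.\tag{5}$$
All $\Delta_r$ are $\Theta^*(T^{-1/2})$, and all $\nu_r$ and $\tau_r$ are $\Theta^*(T)$. Consecutive floors differ by at least $\Delta/2^p>3\eta$.

**Lemma 6 (Index paths of a team).** *Consider a team of stage $r$ with target $\theta$. Each of its coins $x$ satisfies $\nu_r/256<\sigma_x\le\lceil\nu_r\rceil$. Moreover:*

1. *Each coin has $|U_x(\sigma_x+d)-\theta|\le\eta$ for $0\le d\le2D$.*
2. *Each coin has a count $n_x\in[\sigma_x,\sigma_x+D/2]$ such that $U_x\le\theta-\epsilon$ throughout $[n_x,n_x+H+\Lambda]$.*
3. *For each power of two $t\in[D,2\tau_r]$, some coin has $U_x(\sigma_x+d)\ge\theta$ for all $d\in[t,3t]$.*

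**Proof.** The bounds on $\sigma=\sigma_x$ follow from (4). In particular $\sigma>N$, so the bound on one-step changes gives $\theta\le U_x(\sigma)\le\theta+\epsilon\le3\Delta_r$. By the definition of the index,
$$(\sigma+d)\big(U_x(\sigma+d)-U_x(\sigma)\big)=Z_x(d)+\big[(\sigma+d)f(\sigma+d)-\sigma f(\sigma)\big]-dU_x(\sigma).$$
The bracket lies in $[0,df(\sigma)]$, and $f(\sigma)\le2U_x(\sigma)$ by (E1). Hence
$$\big|(\sigma+d)\big(U_x(\sigma+d)-U_x(\sigma)\big)-Z_x(d)\big|\le3\Delta_rd.\tag{6}$$

For $d\le2D$, the right side is $O^*(T^{0.36})$ and $\sigma+d=\Theta^*(T)$. By (E4), the index then moves by $O^*(T^{-0.56})$, which proves part 1.

Also by (E4), at some $d\le D/2$ the index has fallen by at least $T^{-0.59}>3\epsilon$. Another $H+\Lambda$ observations move it by $O^*(T^{-0.68})<\epsilon$. This proves part 2.

Finally, if $d\le3t$ and $t\le2\tau_r$, then $3\Delta_rd\le0.9\sqrt t$. Part 3 follows from (E5) and (6). $\blacksquare$

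## Appendix B: Analysis of Optimistic Planning

**Proof of Lemma 2.** Fix an episode $k\in(N,T]$. All pairs other than coins have the same count $n'=H(k-1)\ge N$, and $\phi(n')^2=O^*(T^{-0.98})$. We consider states only at steps at which they can be reached.

Let $v_h=(H-h+1)/2$ and $a=1+2c_3/H$, and define
$$A_h=\frac{\tilde V_h+\underline V_h}{2}-v_h,\qquad B_h=\frac{\tilde V_h-\underline V_h}{2},\qquad F_h=A_h+aB_h.$$
Backward induction gives $B_h\ge0$, so $F_h\ge\tilde V_h-v_h$.

Let $\chi_h$ be the sum of the first two terms of (1). Rewards are deterministic, so $\hat\sigma=0$. For an observed pair with reward $1/2$, the value before clipping satisfies
$$\tilde Q_h-v_h=\hat PF_{h+1}+\chi_h.\tag{7}$$
If the pair is greedy and neither of its values is clipped, then
$$A_h=\hat PA_{h+1},\qquad B_h=a\hat PB_{h+1}+\chi_h.\tag{8}$$

**Absorbing states.** By induction, the true value lies between $\underline V_h$ and $\tilde V_h$, and $B_h\le aB_{h+1}+c_2\hat SH^2\phi(n')^2$. Both estimates are therefore within $O^*(q)$ of the true value.

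**Exits.** Consider an exit at step $t\le H/2$, and put $u=(H-t)/2\in[H/4,H/2]$. The reference $\theta$ has $A_t=u\theta+O^*(q)$, $B_t=O^*(q)$ and $\tilde V_t\ge v_t$.

For a coin with count $n\ge1$, abbreviate $\bar\xi=\bar\xi_x(n)$ and $\phi=\phi(n)$. Then
$$\hat PA_{t+1}=u\bar\xi+O^*(q),\qquad \mathrm{sd}_{\hat P}(\tilde V_{t+1})=u\sqrt{1-\bar\xi^2}+O^*(q).$$
By (E1), the square root lies in $[1-2\phi,1]$. For large $H$, the second term of (1) exceeds $2c_1u\phi^2$. Hence $\chi_t\ge c_1u\phi-O^*(q)$. If $n\ge N$, then also $\chi_t=c_1u\phi+O^*(q)$.

Since $c_1\ge4$, $\bar\xi\ge-2\phi$ and $(HT)^{-1/2}\le\phi\le1$, it follows that
$$\tilde V_t-v_t\ge u\phi(n).$$
This also holds for $n=0$, where the second term of (1) forces the maximal value.

**A lower bound along chains.** On delay paths and corridors, $\tilde Q_h\ge\frac12+\hat P\tilde V_{h+1}$, even after clipping. Thus $\tilde V_h\ge v_h$ on all of them. By (E2), the empirical probability of passing a corridor without a leak is at least $(1-2q)^\ell\ge1/2$. At the first state of a coin's delay path or corridor, we therefore have
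$$F_h\ge\tilde V_h-v_h\ge u\phi(n)/2.\tag{9}$$

**Precise values along chains.** Call an exit *accurate* if it is a reference or a coin with count at least $N$. Apply (8) backward along the delay path or corridor of an accurate exit.

At each step and for either action, a leak changes the averages in (8) by $O(qH)$. Also $\chi_h=O^*(\sqrt q\,\phi(n')+\phi(n')^2)=O^*(q)$. So, up to $O^*(q)$, each step preserves $A$ and multiplies $B$ by $a$. Inductively $|A|+B=O^*(T^{-0.49})$, so nothing is clipped. At the first state of the chain,
$$F=u\cdot(\text{index of the exit})+O^*(q).\tag{10}$$
Here the factor $g=a^{\ell+1}$ in the index comes from the $\ell$ steps and the definition of $F$.

**The initial state.** Suppose some coin other than $z$ has count below $N$. By (9), its action has $\tilde Q_1-v_1\ge u\phi(N)/2$. By (3) and (10), the safe action and all coins with count at least $(5c_1g)^2N$ have
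$$\tilde Q_1-v_1\le0.4\,u\phi(N)+O^*(q).$$
OVI therefore chooses a coin with count below $(5c_1g)^2N$. It observes that coin unless the episode leaks, so by (E3) this situation arises in only $O^*(N)$ episodes.

Let $k_{\rm w}$ be the first episode after $N$ in which all coins other than $z$ have count at least $N$. Then $k_{\rm w}=O^*(T^{0.98})$, and part 1 follows from (7) and (10).

**Switches.** Let $k\ge k_{\rm w}$, and consider one action of a switch. Let $s'$ be the next state on the way to the corridor's coin, and let $e$ be the state entered on a leak. The corridor's coin is accurate, so $0\le F(s')=O^*(T^{-0.49})$ and the action's value is not clipped.

Since $0\le\tilde V-v\le F$ at both successors, the first term of (1) is at most
$$c_1\sqrt{2q}\,\phi(n')\big(F(e)+F(s')\big)\le\rho q\big(F(e)+F(s')\big).$$
The second term of (1) is the same for both actions, because their counts agree. By (7) and (E2), there is a number $\kappa$, common to both actions, such that
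$$\Big|\frac{\tilde Q_h-\kappa}{q}-F(e)\Big|\le2\rho\big(F(e)+F(s')\big).$$

If $e$ leads to an accurate exit, (10) shows that $(\tilde Q_h-\kappa)/q$ equals $u$ times its index, up to $O^*(T^{-0.62})$. The factor $u$ is the same for both actions, and the error is much smaller than $u\epsilon$. This proves parts 2 and 3 when $n(x)\ge N$.

If $n(x)<N$, then (9) gives $(\tilde Q_h-\kappa)/q\ge u\phi(N)/4\ge uT^{-0.49}/8$ for *on*. The corresponding quantity for *off* is $O^*(T^{-1/2})$, so the switch is on. $\blacksquare$

## Appendix C: Lower Bound Proofs

By Lemma 2 and (3), from episode $k_{\rm w}$ onward,
$$\text{a gauge of level }r\text{ is on if }n(z)\le2\nu_r,\text{ and off if }n(z)\ge100\nu_r.\tag{11}$$
Say that a switch *fires* when its action *on* is executed. Every firing of a gauge reveals $z$. Hence, from $k_{\rm w}$ onward,
$$\text{gauges of levels at most }r\text{ fire at most }100\nu_r+H\le101\nu_r\text{ times in total.}\tag{12}$$

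### C.1 The Start-Up Phase

Let $k_0$ be the first episode from $k_{\rm w}$ onward with $n(z)>2\nu_0$. Call an observation of a coin *stray* if

- it is made before $k_{\rm w}$, or
- it is made before $k_0$ by anything other than a gauge of level $0$, or
- it results from visiting a coin after a leak.

**Lemma 7.** *We have $k_0\le T/2$, and each coin has at most $\nu_0/1000$ stray observations.*

**Proof.** Consider the $K=\lceil2\nu_0/(2^{14}w)\rceil+\Lambda+1$ episodes starting with $k_{\rm w}$. Apart from gauges of level $0$, an episode reveals any given coin at most $w+1\le2w$ times. Moreover,
$$Hk_{\rm w}+2wK+\Lambda\le2^{-12}\nu_0+O^*(T^{0.98})\le\nu_0/1000.\tag{13}$$

Gauges of level $0$ do not reveal the starter, so its count stays at most $\nu_0/1000$ during these episodes. By (4), its index is at least $4\Delta_0$, and OVI does not take the safe action. While $n(z)\le2\nu_0$, each leak-free episode then adds at least $2^{14}w$ observations of $z$.

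It follows that $k_0\le k_{\rm w}+K$, which is at most $T/2$ by (5) and $\tau_0\le2T$. The left side of (13) then bounds the number of stray observations. $\blacksquare$

### C.2 Proof of Lemma 3

We use induction on $j$. If $k_{j-1}=T+1$, both claims follow from the induction hypothesis, so assume $k_{j-1}\le T$. Let $r$ be the stage of group $j$.

Let $k^*$ be the first episode in $[k_0,T]$ in which OVI does not choose a coin from groups $1,\dots,j$, or $T+1$ if there is none. By induction, $k^*\ge k_{j-1}$. During $[k_0,k^*)$ the agent meets only gauges of levels at most $r+1$. Of these, only the levels below $r$ reveal coins of stage $r$.

**Step 1: Later stages have small indices.** We claim that from $k_{j-1}$ onward, every coin of a stage above $r$ has index at most $\Delta_r$.

Let $i$ be the last group of stage $r-1$, with $i=0$ if $r=0$. Then $n(z)>2\nu_r$ in episode $k_i$. For $r=0$ this is the definition of $k_0$. For $r\ge1$, group $i$ was chosen in at least $\tau_{r-1}$ leak-free episodes, each passing $w$ gauges of level $r$, so it follows from (5) and (11).

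Before $k_i$, every non-stray observation of $z$ came from a gauge of level at most $r$. Such a gauge also reveals all stages above $r$. Their coins thus have count at least $\nu_r$, and (4) proves the claim.

**Step 2: Waiting teams are at their targets.** Let $x$ belong to a team $j'\ge j$ of stage $r$. We claim that
$$\sigma_x\le n(x)\le\sigma_x+D\tag{14}$$
in episode $k_{j-1}$. If $j'>j$, we claim it in all episodes of $[k_{j-1},\min(k^*,T)]$.

For the lower bound, the parent of $j'$ was chosen in at least $\tau_{r-1}$ leak-free episodes of $[k_0,k_{j-1})$. While $n(x)<\sigma_x$, the index of $x$ exceeds $\theta_{j'}+\epsilon$, so $w$ tuners of $x$ fire in each such episode. The bound follows from $w\tau_{r-1}\ge5\nu_r>\sigma_x$.

For the upper bound, note that all non-stray observations of $x$ up to the episode in question come from its tuners or from gauges of levels below $r$. In the parent's corridors, $w$ gauges of level $r$ precede the $w$ tuners of $x$. These gauges are on while $n(z)\le2\nu_r$, and they reveal $z$ but not $x$. Gauges that reveal $x$ also reveal $z$. Therefore
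$$n(x)\le n(z)+\nu_0/1000\qquad\text{as long as }n(z)\le2\nu_r.$$

By (11), an episode from $k_{\rm w}$ onward in which a gauge of level below $r$ fires starts with $n(z)<100\nu_{r-1}$. It thus ends with $n(x)\le102\nu_{r-1}<\nu_r/256<\sigma_x$. The same bound on $n(x)$ holds in episode $k_0$, by (12) and Lemma 7.

Consequently, only tuners and leaks can raise $n(x)$ beyond $\sigma_x$. Suppose the count reaches the value $n_x$ of Lemma 6(2). That episode overshoots $n_x$ by at most $H$. The tuners then stay off while the count is at most $n_x+H+\Lambda$, and leaks add at most $\Lambda$ observations in total. Hence $n(x)\le n_x+H+\Lambda\le\sigma_x+D$, which proves (14).

**Step 3: Proof of part 1.** Suppose that $k^*<k_j$, and consider episode $k^*$. By Step 1, Step 2 and Lemma 6(1), every coin in a group after $j$ has index at most $\lambda_j+\eta$. So does the safe action. By the definition of $k_j$, some coin in groups $1,\dots,j$ has index above $\lambda_j+2\eta$.

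Since $\epsilon<\eta$, Lemma 2 shows that OVI chooses from groups $1,\dots,j$, a contradiction. Thus $k^*\ge k_j$, which is part 1. The same comparison shows that
$$\text{no coin with index at most }\Delta_r\text{ is chosen during }[k_0,k_j).\tag{15}$$

In the remaining steps we assume $k_j\le T$ and prove part 2.

**Step 4: The starter and the spacers.** In episode $k_j$, the coin has index at most $\lambda_j+2\eta<4\Delta_r$. By (4), its count exceeds $\nu_r/256$.

At most $\nu_0/1000$ of these observations are stray. By (12), gauges contribute at most $101\nu_{r-1}$ others, and none if $r=0$. The rest come from leak-free episodes of $[k_{j-1},k_j)$ in which the coin was chosen. Their number is at least
$$\nu_r\Big(\frac1{256}-\frac1{1000}-\frac{101}{2^{20}}\Big)\ge\frac{\nu_r}{800}\ge\tau_r.$$

**Step 5: Teams.** The spacer of stage $r$ was chosen in at least $\tau_r$ leak-free episodes of $[k_0,k_{j-1})$. By (5) and (11), $n(z)>2\nu_{r+1}$ in episode $k_{j-1}$. This has two consequences.

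- All gauges of levels at most $r$ are off from then on.
- By (12) and Lemma 7, gauges of level $r+1$ have fired at least $\nu_r$ times. They reveal stage $r-1$, so by (4) and (15) the parent of $j$ is not chosen during $[k_{j-1},k_j)$.

During $[k_{j-1},k_j)$, team $j$ is therefore observed only through visits to coins. Each such visit reveals all of the team or none of it. Let $d$ be the number of visits that reveal it. By (14), in episode $k_j$ each coin $x$ of the team has count $\sigma_x+d_x$ with $d\le d_x\le d+D$.

If $d<D$, Lemma 6(1) shows that every coin of the team has index at least $\theta_j-\eta$. If $D\le d\le2\tau_r$, take the power of two $t$ with $t\le d<2t$. Then $t\ge D$ and every $d_x$ lies in $[t,3t]$, so Lemma 6(3) gives a coin with index at least $\theta_j$.

Both cases contradict the definition of $k_j$, because $\theta_j-\eta=\lambda_{j-1}-\eta>\lambda_j+2\eta$. Hence $d>2\tau_r$. At most $\Lambda\le\tau_r$ of these visits follow a leak. By part 1, all the others occur in leak-free episodes in which team $j$ is chosen. This proves part 2 and completes the induction. $\blacksquare$
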